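# Distributed Topic Discovery without the Simplicial Condition: Optimal Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Provable algorithms for separable topic modeling assume that the topics are well conditioned, through a simplicial margin, a minimum solid angle or a rank condition. We remove these assumptions, along with exact separability. For every word co-occurrence matrix, our polynomial-time algorithm selects $K$ anchor words whose reconstruction error is within a factor $O(\sqrt K\log K)$ of that of the best $K$ words. With $B$ anchors, $K\le B\le K^2$, the factor is $O((K/\sqrt B)\log K)$. The algorithm reads only $O(K+\log W)$ random projections of the matrix, where $W$ is the vocabulary size, so it runs on distributed collections without moving documents. We prove that the exponent is optimal along the whole tradeoff, unless 3SAT with $m$ clauses has a randomized algorithm with running time $\exp(\sqrt m\,\mathrm{polylog}\,m)$.

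## 1 Introduction

Topic discovery is applied to large collections, often spread over many servers, about which little is known in advance. The available guarantees need well-conditioned topics, and they become void once the noise exceeds a margin that the user cannot observe. This paper determines what can be guaranteed without such an assumption.

We use the setting of Ding et al. (2014). There are $M$ documents of $N\ge2$ words over a vocabulary $[W]$, and each of $L$ servers holds $H=M/L$ of them. The words of a document are drawn independently from $\boldsymbol\beta\boldsymbol\theta$, where $\boldsymbol\beta$ is the topic matrix and the weights $\boldsymbol\theta$ come from an unknown prior. The matrix $\boldsymbol\beta$ is *separable* if each topic has a *novel* word, which occurs in no other topic. In that case the rows of $K$ novel words contain every row of the normalized co-occurrence matrix in their convex hull.

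This property has a quantitative form that makes sense for any corpus. Given rows $\mathbf x_1,\dots,\mathbf x_W$ and a set $S$ of words, called *anchors*, let

$$\mathrm{err}(S)=\max_{i\in[W]}\ \mathrm{dist}\big(\mathbf x_i,\ \mathrm{conv}\{\mathbf x_j:j\in S\}\big),\qquad \mathrm{OPT}_K=\min_{|S|\le K}\mathrm{err}(S).$$

Thus $\mathrm{OPT}_K$ is the error of the best separable fit with $K$ topics. It accounts for both sampling noise and model misspecification. We prove three results.

1. For $K\le B\le K^2$, one can find in polynomial time at most $B$ anchors with error $O((K/\sqrt B)\log 2K)\cdot\mathrm{OPT}_K$. The factor does not depend on $W$, the dimension or any condition number.
2. The algorithm needs $O(W(K+\log W))$ numbers from each server. From polynomially many documents it fits any separable model, under any prior, by a separable matrix with no more topics.
3. For $B=K^\alpha$ with $1\le\alpha<2$, the exponent $1-\alpha/2$ cannot be improved, under the assumption on 3SAT stated in the abstract. With exactly $K$ anchors the optimal exponent is therefore $1/2$.

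The algorithm has two stages. The first selects a word whenever it can certify that this word replaces one of the optimal anchors. When no certificate remains, we show that every word can be written as a combination that puts little weight on each unreplaced anchor. This slack lets the second stage round a linear program without exceeding the budget. A word carrying weight at least $1/G$ in such a combination can stand in for it, at the loss of a factor $G$. If the weights are smaller, the rounding samples about $G$ of the words, and a volume argument over directions bounds the loss by about $K/G$. The two losses balance at $G=\sqrt K$.

### 1.1 Related Work

Separability was studied by Donoho and Stodden (2004). Arora et al. (2012a) gave the first noise-tolerant algorithm, with error $O(\epsilon/\gamma)$ for noise $\epsilon=O(\gamma^2)$ and simplicial margin $\gamma$. Later methods need a margin (Arora et al., 2012b; Bittorf et al., 2012; Gillis and Luce, 2014) or full rank (Arora et al., 2013; Gillis and Vavasis, 2014). The random projection methods of Ding et al. (2014) and Damle and Sun (2017) depend on the smallest solid angle $q_\wedge$ of a novel word. The former uses $O(q_\wedge^{-2}\log W)$ projections. The simplicial condition is necessary for *identifying* novel words (Ding et al., 2013). Our results show that it is not needed for *fitting* the model. They also cover approximately separable models, a direction left open by Ding et al. (2015).

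The closest work without conditioning assumptions is that of Blum et al. (2016). For points in the unit ball of $\mathbb R^n$ with $\mathrm{OPT}_K\le\epsilon$, they obtain error $O(\epsilon^{1/3})$ with $O(K\epsilon^{-2/3})$ points, and error $O(\epsilon)$ with $O(nK\log K)$ or $O(K\epsilon^{-2}\log W)$ points. The planar problem can be solved exactly (Har-Peled and Raichel, 2025). We know of no published polynomial-time algorithm that, in general dimension, selects $K$ input points with error at most $\mathrm{OPT}_K$ times a function of $K$.

We borrow several ideas. Our first stage combines the robust loner test of Arora et al. (2012a) with the center-capturing strategy for asymmetric $k$-center (Panigrahy and Vishwanathan, 1998; Archer, 2001). Our linear program strengthens that of Bittorf et al. (2012). The volume argument comes from universal portfolios (Cover, 1991; Blum and Kalai, 1999). The lower bound uses birthday repetition (Aaronson et al., 2014; Braverman et al., 2017; Manurangsi, 2026) and a shrinking argument in the style of Kleitman and Winston (1982).

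Section 2 describes the geometry, Section 3 gives the algorithm and its costs, and Section 4 states the guarantees. The longer proofs are in the supplementary material after the references.

## 2 Topic Geometry and Depth

Let $p_i=\mathbb E(\boldsymbol\beta\boldsymbol\theta)_i>0$ and $\varphi_i=(\boldsymbol\beta\boldsymbol\theta)_i/p_i$. The normalized co-occurrence matrix $\mathbf E$ has entries $E_{ij}=\mathbb E\,\varphi_i\varphi_j$. Each $\varphi_i$ is a convex combination of the variables $\theta_k/\mathbb E\theta_k$, and it equals the $k$-th of them if $i$ is novel to topic $k$. Hence a separable model with $K$ topics has $\mathrm{OPT}_K(\mathbf E)=0$, whatever its prior.

Now let $\mathbf x_1,\dots,\mathbf x_W$ be arbitrary points of a normed space. For a distribution $\nu$ on $[W]$, write $\mathbf x_\nu=\sum_j\nu(j)\mathbf x_j$. We call $\nu$ a *$\tau$-representation* of $i$ if $\|\mathbf x_\nu-\mathbf x_i\|\le\tau$.

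A solid angle records how often a word maximizes a projection. We need to record how far a word falls short of the maximum.

**Definition 1.** *For a direction $\mathbf d$ of dual norm at most one, the **depth** of word $j$ is*

$$u_{\mathbf d}(j)=\max_i\langle\mathbf d,\mathbf x_i\rangle-\langle\mathbf d,\mathbf x_j\rangle\ \ge 0 .$$

*We write $u_{\mathbf d}(\nu)=\sum_j\nu(j)u_{\mathbf d}(j)$.*

**Lemma 1.** *We have $\mathrm{err}(S)=\max_{\mathbf d}\min_{j\in S}u_{\mathbf d}(j)$. If $\nu$ is a $\tau$-representation of $i$, then $|u_{\mathbf d}(\nu)-u_{\mathbf d}(i)|\le\tau$.*

*Proof.* By duality, the distance from $\mathbf x_i$ to the hull of $S$ is $\max_{\mathbf d}\min_{j\in S}\langle\mathbf d,\mathbf x_i-\mathbf x_j\rangle$. Maximizing over $i$ gives the first claim. The second follows from $u_{\mathbf d}(\nu)-u_{\mathbf d}(i)=\langle\mathbf d,\mathbf x_i-\mathbf x_\nu\rangle$. □

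**Definition 2.** *Fix $\tau$. Let $\omega(i,j)$ be the largest value of $\nu(j)$ over all $\tau$-representations $\nu$ of $i$. The **shadow** of word $j$ is $\mathcal D_j=\{i:\omega(i,j)\ge1/2\}$.*

**Lemma 2.** *For all $i,j,\mathbf d$, we have $\omega(i,j)\,u_{\mathbf d}(j)\le u_{\mathbf d}(i)+\tau$.*

*Proof.* Depths are nonnegative, so $\nu(j)u_{\mathbf d}(j)\le u_{\mathbf d}(\nu)$. Apply Lemma 1. □

So $j$ is nearly extreme in every direction in which some word of its shadow is nearly extreme. A shadow may contain words that are very far from $\mathbf x_j$. Using shadows in place of small balls is what removes the need for a margin.

## 3 Distributed Anchor Selection

Split every document into two halves. Let $\mathbf F,\mathbf F'$ be the $W\times M$ matrices of word frequencies in the halves, with row means $\hat{\mathbf p},\hat{\mathbf p}'$. Words with a zero mean are dropped. The empirical co-occurrence matrix is

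$$\widehat{\mathbf E}=M^{-1}\,\mathrm{diag}(\hat{\mathbf p}')^{-1}\,\mathbf F'\mathbf F^\top\,\mathrm{diag}(\hat{\mathbf p})^{-1}.$$

Algorithm 1 uses the messages of the projection value passing scheme of Ding et al. (2014). The new part is the work at the fusion center.

> **Algorithm 1: Overall scheme**
>
> **Input:** Documents on $L$ servers; integers $K,B,P$.
> **Output:** Anchors $S$, weights $\pi_i$, topic matrix $\hat{\boldsymbol\beta}$.
>
> 1. The servers send their word counts. The center returns $\hat{\mathbf p}$ and a $W\times P$ standard Gaussian matrix $\mathbf D$.
> 2. Server $l$ sends $\mathbf F'^{(l)}\mathbf F^{(l)\top}\mathrm{diag}(\hat{\mathbf p})^{-1}\mathbf D$.
> 3. The center forms $\widehat{\mathbf E}\mathbf D$ and runs SelectAnchors on its rows, in the $\ell_1$ norm, to get $S$.
> 4. For each $i$, it finds the distribution $\pi_i$ on $S$ that best represents row $i$ in that norm, taking $\pi_s(s)=1$ for $s\in S$.
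> 5. It sets $\hat\beta_{is}=\hat p_i\pi_i(s)/\sum_j\hat p_j\pi_j(s)$.

SelectAnchors works with a guess $\epsilon$ of $\mathrm{OPT}_K$ and the parameters

$$T=\lceil6\ln(10K)\rceil,\qquad \tau=2T\epsilon,\qquad G=\lceil100K/\sqrt B\rceil .$$

It computes all $\omega(i,j)$ by linear programming and then runs the two stages below. In the analysis, $A$ denotes an optimal set of at most $K$ anchors.

### 3.1 Capture stage

> **Algorithm 2: Capture**
>
> 1. $S\leftarrow\varnothing$, $Z\leftarrow\varnothing$.
> 2. While some $j\notin Z$ has no $\epsilon$-representation supported outside $\mathcal D_j\setminus Z$, set $S\leftarrow S\cup\{j\}$ and $Z\leftarrow Z\cup\mathcal D_j$.

**Lemma 3.** *Suppose $\epsilon\ge\mathrm{OPT}_K$. When Algorithm 2 ends, $|S|+|A\setminus Z|\le K$. Moreover, every word has a $\tau$-representation supported on $Z\cup A$ that gives weight at most $2/T$ to each word of $A\setminus Z$.*

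### 3.2 Sampling stage

Call $j\notin Z$ *heavy for $i$* if $\omega(i,j)\ge1/G$, and *light for $i$* otherwise.

> **Algorithm 3: Sample**
>
> 1. Let $K'=K-|S|$. Find $\mathbf y\in\mathbb R^W_{\ge0}$ with $\sum_jy_j=K'$, and a $\tau$-representation $\nu_i$ of each word $i$, such that
> $$\nu_i(j)\le 2y_j/T\ \ (j\text{ heavy for }i),\qquad \nu_i(j)\le y_j/G\ \ (j\text{ light for }i).\tag{1}$$
> 2. If $K'>0$, add to $S$ a total of $B-|S|$ independent samples from $\mathbf y/K'$.

The next lemma handles the light words. It holds for all $\mathbf w$ simultaneously, even when the number of samples is much smaller than $K$.

**Lemma 4.** *Let $\boldsymbol\Lambda$ be a nonnegative matrix with $W$ rows and at most $K$ columns. Let $j_1,\dots,j_n$ be independent samples from a distribution $\mu$ on $[W]$. With probability at least $1-e^{-n}$, every $\mathbf w\ge0$ satisfies*

$$\min_t(\boldsymbol\Lambda\mathbf w)_{j_t}\le e^2\Big(1+\frac Kn\Big)\sum_j\mu(j)(\boldsymbol\Lambda\mathbf w)_j .$$

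*Proof.* Columns with $\mu$-mean zero vanish on the samples, so we discard them. If none remain, there is nothing to prove. Rescale the others to have mean one. By homogeneity we may take $\mathbf w$ in the probability simplex $\Sigma$, where the sum on the right equals one.

Let $f(\mathbf w)=\prod_t(\boldsymbol\Lambda\mathbf w)_{j_t}$. Then $\mathbb Ef(\mathbf w)=1$ for every $\mathbf w\in\Sigma$. By Markov's inequality, the average of $f$ over $\Sigma$ is at most $e^n$ with probability at least $1-e^{-n}$.

On this event, take any $\mathbf w\in\Sigma$ and put $s=n/(n+K)$. The set $s\mathbf w+(1-s)\Sigma$ has relative volume at least $(1-s)^K\ge e^{-n}$, and $f\ge s^nf(\mathbf w)$ on it. Therefore $f(\mathbf w)\le(e^2/s)^n$. Take $n$-th roots. □

For rational input in the $\ell_1$ or $\ell_\infty$ norm, $\mathrm{OPT}_K$ is the value of a linear program. It is therefore zero or lies in $[2^{-\ell},2^\ell]$, with $\ell$ polynomial in the input length. SelectAnchors tries $\epsilon=0$ and every power of two in this range. It discards a guess if Algorithm 2 selects more than $K$ words or if (1) is infeasible. It repeats the sampling $O(\log(2/\delta))$ times, where $\delta$ is the allowed failure probability, and returns the set of smallest error found.

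**Proposition 1.** *In Algorithm 1, each server performs $O((HN+W)P)$ arithmetic operations and exchanges $O(WP)$ numbers. The center runs in polynomial time.*

*Proof.* The matrices $\mathbf F^{(l)},\mathbf F'^{(l)}$ have at most $HN$ nonzero entries, and they are applied in turn to $P$ vectors. The center solves polynomially many linear programs. □

## 4 Theoretical Analysis

Throughout, $1\le K\le B\le K^2$, and $c$ denotes a sufficiently large absolute constant.

**Theorem 1.** *For any rational points, in the $\ell_1$ or $\ell_\infty$ norm, SelectAnchors runs in polynomial time and returns at most $B$ anchors. With probability at least $1-\delta$,*

$$\mathrm{err}(S)\le c\,\frac K{\sqrt B}\,\log(2K)\cdot\mathrm{OPT}_K .$$

The error analysis is valid in every norm. For the Euclidean norm, a few projections suffice.

**Theorem 2.** *Let $\widehat{\mathbf E}$ be any matrix with $W$ rows, and let $P\ge c(K+\log(W/\delta))$. With probability at least $1-\delta$, steps 3 and 4 of Algorithm 1 return at most $B$ anchors and weights with*

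$$\max_i\Big\|\widehat{\mathbf E}_i-\sum_{s\in S}\pi_i(s)\widehat{\mathbf E}_s\Big\|_2\le c\,\frac K{\sqrt B}\,\log(2K)\cdot\mathrm{OPT}_K(\widehat{\mathbf E}),$$

*where $\mathrm{OPT}_K$ is measured in the Euclidean norm.*

Neither theorem uses a generative model. When there is one, we obtain the following. Let $\eta=\min_ip_i$.

**Theorem 3.** *Let the documents come from any topic matrix $\boldsymbol\beta$ and any prior. Run Algorithm 1 with $B=K$, with $P$ as in Theorem 2, and with $M\ge c\,\eta^{-2}\log(2W/\delta)$. With probability at least $1-2\delta$,*

$$\xi:=\max_i\Big\|\mathbf E_i-\sum_{s\in S}\pi_i(s)\mathbf E_s\Big\|_2\le c\sqrt K\log(2K)\left(\mathrm{OPT}_K(\mathbf E)+\frac1{\eta^2}\sqrt{\frac{W\log(2W/\delta)}M}\right).$$

*The matrix $\hat{\boldsymbol\beta}$ is separable, has at most $K$ topics, and satisfies*

$$\mathbb E_{\boldsymbol\theta}\min_{\boldsymbol\theta'}\|\boldsymbol\beta\boldsymbol\theta-\hat{\boldsymbol\beta}\boldsymbol\theta'\|_1\le3\sqrt\xi+2\|\hat{\mathbf p}-\mathbf p\|_1 ,$$

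*where $\boldsymbol\theta$ is a fresh draw from the prior and $\boldsymbol\theta'$ ranges over probability vectors.*

If $\boldsymbol\beta$ is separable with $K$ topics, then $\mathrm{OPT}_K(\mathbf E)=0$, and the bounds depend on the prior only through $\eta$. Novel word detection follows one topic at a time. If the novel row of a topic is farther than $\xi$ from the hull of the rows not novel to it, then $S$ must contain a novel word of that topic. This holds however degenerate the other topics are.

Our last theorem shows that the polynomial factor is the right one.

**Theorem 4.** *Fix $\alpha\in[1,2)$ and $\zeta\in(0,1)$. Suppose that a randomized polynomial-time algorithm, given $K$ and rational points in Euclidean space, returns with probability at least $2/3$ a set $S$ with*

$$|S|\le K^\alpha\qquad\text{and}\qquad\mathrm{err}(S)\le K^{1-\alpha/2-\zeta}\cdot\mathrm{OPT}_K .$$

*Then 3SAT with $m$ clauses can be decided with bounded error in time $\exp(\sqrt m\,\mathrm{polylog}\,m)$.*

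The conclusion would contradict, by a wide margin, the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi (2026), which postulates time $\exp(m^{1-o(1)})$.

Co-occurrence matrices have no special geometry that avoids this bound. Let $\boldsymbol\Gamma$ be the Gram matrix of any $W$ centered points, and let $\mathbf s$ be a vector of random signs. For small $t$, documents with word distribution $(\mathbf 1+t\boldsymbol\Gamma^{1/4}\mathbf s)/W$ have $\mathbf E=\mathbf 1\mathbf 1^\top+t^2\boldsymbol\Gamma^{1/2}$. The rows of this matrix form a scaled copy of the given points.

The results concern the maximum row error, with anchors that are actual words. We have not optimized the running time at the center or the sampling term in Theorem 3.

# Supplementary Material

## A Proofs of Lemma 3 and Theorem 1

Let $\epsilon\ge\mathrm{OPT}_K$. For each word $i$, fix an $\epsilon$-representation $\Lambda_i$ supported on $A$. These form the rows of a matrix $\boldsymbol\Lambda$ with at most $K$ columns.

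### A.1 Proof of Lemma 3

Suppose Algorithm 2 selects $j$. Then $\Lambda_j$ is not supported outside $\mathcal D_j\setminus Z$, so this set meets $A$. Each selection therefore moves a new word of $A$ into $Z$, which proves $|S|+|A\setminus Z|\le K$.

At termination, every $j\notin Z$ has an $\epsilon$-representation $\rho_j$ supported on $Z\cup([W]\setminus\mathcal D_j)$. Define a random walk with $Y_0=i$. On reaching $Z$ it stays at that word forever. From $Y_t=j\notin Z$ it moves according to $\Lambda_j$ if $t$ is even, and according to $\rho_j$ if $t$ is odd. At odd times the walk is in $Z\cup A$.

Given the past, the expected displacement in one step has norm at most $\epsilon$. So for every stopping time $\sigma\le2T$,

$$\|\mathbb E\,\mathbf x_{Y_\sigma}-\mathbf x_i\|=\Big\|\sum_{t<2T}\mathbb E\big[\mathbb I\{\sigma>t\}(\mathbf x_{Y_{t+1}}-\mathbf x_{Y_t})\big]\Big\|\le2T\epsilon=\tau .\tag{2}$$

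In other words, the law of $Y_\sigma$ is a $\tau$-representation of $i$.

Fix $a\in A\setminus Z$. Stopping at the first visit to $a$, or at time $2T$, shows that the walk from $i$ visits $a$ within $2T$ steps with probability at most $\omega(i,a)$. This is less than $1/2$ if $i\notin\mathcal D_a$.

After a visit to $a$ at an odd time, the walk moves according to $\rho_a$. It is then either absorbed in $Z$, or outside $\mathcal D_a$ at an even time. By the Markov property, it returns to $a$ before time $2T$ with probability less than $1/2$. Hence, from any starting word, the expected number of visits to $a$ at times $1,3,\dots,2T-1$ is at most $2$.

Average the laws of $Y_1,Y_3,\dots,Y_{2T-1}$. By (2) and convexity, the result is a $\tau$-representation of $i$. It is supported on $Z\cup A$ and gives weight at most $2/T$ to $a$. □

### A.2 Proof of Theorem 1

Consider a guess with $\mathrm{OPT}_K\le\epsilon\le2\,\mathrm{OPT}_K$.

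*Feasibility.* Take the representations of Lemma 3. Let $\mathbf y$ be the indicator of $A\setminus Z$, increased arbitrarily so that its sum is $K'$. The heavy constraints in (1) hold by Lemma 3. The light constraints hold because $\nu_i(j)\le\omega(i,j)<1/G$ for light $j$, and $\nu_i$ vanishes outside $Z\cup A$.

*Rounding.* Now let $\mathbf y,\nu_i$ be any feasible solution. Fix $a\in A$ and write $\nu=\nu_a$. We show that, with probability at least $1-1/(10K)$,

$$\min_{j\in S}u_{\mathbf d}(j)\le2G\tau\quad\text{for all }\mathbf d\text{ with }u_{\mathbf d}(a)\le\epsilon .\tag{3}$$

For such a direction, write $u=u_{\mathbf d}$. Lemma 1 gives $u(\nu)\le\epsilon+\tau\le2\tau$. The distribution $\nu$ puts mass at least $1/3$ on $Z$, on the heavy words for $a$, or on the light words for $a$. Which case holds depends neither on $\mathbf d$ nor on the samples. If $K'=0$, the first case holds.

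**Case 1: mass at least $1/3$ on $Z$.** Some $i\in Z$ has $u(i)\le6\tau$. This word lies in the shadow of some $j\in S$, and Lemma 2 gives $u(j)\le14\tau$.

**Case 2: mass at least $1/3$ on heavy words.** By (1), the heavy words have total $\mathbf y$-weight at least $T/6$. At least $K'$ samples are drawn, so one of them is a heavy word $j$, except with probability $e^{-T/6}\le1/(10K)$. Lemma 2 gives $u(j)\le G(\epsilon+\tau)\le2G\tau$.

**Case 3: mass at least $1/3$ on light words.** Let $\mu$ be $\nu$ conditioned on the light words. Then $u(\mu)\le6\tau$, and (1) gives $\mathbf y\ge(G/3)\mu$ coordinatewise. We may therefore generate each sample by tossing a coin with heads probability $G/(3K')$, drawing from $\mu$ on heads, and drawing from the remaining distribution on tails.

The number of samples is $B-K+K'\ge BK'/K$. So the expected number of heads is at least $BG/(3K)\ge33\sqrt B$. By the Chernoff bound there are at least $n=\lceil16\sqrt B\rceil$ heads, except with probability $e^{-4\sqrt B}$.

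Apply Lemma 4 to the first $n$ draws from $\mu$, with $\mathbf w=(u(a'))_{a'\in A}$. By Lemma 1, $|(\boldsymbol\Lambda\mathbf w)_j-u(j)|\le\epsilon$ for all $j$. Hence, for every direction in (3), some sample $j$ satisfies

$$u(j)\le e^2\Big(1+\frac K{16\sqrt B}\Big)(6\tau+\epsilon)+\epsilon\le57\,\frac K{\sqrt B}\,\tau\le G\tau .$$

Here we used $K/\sqrt B\ge1$. The failure probability is at most $e^{-4\sqrt K}+e^{-16\sqrt K}\le1/(10K)$.

This proves (3). With probability at least $9/10$ it holds for all $a\in A$. By Lemma 1, every direction has some $a\in A$ of depth at most $\epsilon$. A second use of Lemma 1 gives

$$\mathrm{err}(S)\le2G\tau=4GT\epsilon\le808\,T\,\frac K{\sqrt B}\,\mathrm{OPT}_K .$$

Repetition reduces the failure probability to $\delta$. □

## B Proof of Theorem 2

Write $\mathbf x_i=\widehat{\mathbf E}_i$ and $\epsilon=\mathrm{OPT}_K(\widehat{\mathbf E})$. Let $V$ be the span of the rows of an optimal set $A$. Then $\mathbf x_i=\mathbf v_i+\mathbf r_i$, where $\mathbf v_i\in V$ lies in the hull of $A$ and $\|\mathbf r_i\|_2\le\epsilon$.

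Put $|\mathbf z|_{\mathbf D}=\sqrt{\pi/2}\,\|\mathbf z\mathbf D\|_1/P$. For a unit vector $\mathbf z$, this is a function of $P$ independent standard Gaussians, with mean one and Lipschitz constant $\sqrt{\pi/(2P)}$. By Gaussian concentration it lies in $[0.9,1.1]$, except with probability $2e^{-P/(100\pi)}$.

Take a union bound over the directions of the $\mathbf r_i$ and over a $0.1$-net of the unit sphere of $V$ with at most $21^K$ points. With probability at least $1-\delta/2$,

$$|\mathbf r_i|_{\mathbf D}\le2\epsilon\ \text{ for all }i,\qquad |\mathbf v|_{\mathbf D}\ge\tfrac12\|\mathbf v\|_2\ \text{ for all }\mathbf v\in V.$$

The first inequality shows that the projected instance has optimum at most $2\epsilon$ in $|\cdot|_{\mathbf D}$. For every $i$ and every distribution $\nu$, the two inequalities give

$$\|\mathbf x_i-\mathbf x_\nu\|_2\le2|\mathbf v_i-\mathbf v_\nu|_{\mathbf D}+2\epsilon\le2|\mathbf x_i-\mathbf x_\nu|_{\mathbf D}+10\epsilon .$$

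Take $\nu=\pi_i$ and apply Theorem 1 with failure probability $\delta/2$. □

## C Proof of Theorem 3

The entries of $\hat{\mathbf p}$, $\hat{\mathbf p}'$ and $\mathbf F'\mathbf F^\top/M$ are averages of $M$ independent variables in $[0,1]$. Their means are $p_i$, $p_i$ and $p_ip_jE_{ij}$. By Hoeffding's inequality, with probability at least $1-\delta$ all deviations are at most $t=O(\sqrt{\log(2W/\delta)/M})\le\eta/2$.

Since $E_{ij}\le1/\eta$, it follows that $|\widehat E_{ij}-E_{ij}|=O(t/\eta^2)$. So every row has error at most $\Delta=O(t\sqrt W/\eta^2)$. Moving each row by at most $\Delta$ changes each reconstruction error, and $\mathrm{OPT}_K$, by at most $2\Delta$. Theorem 2 now gives the bound on $\xi$.

The matrix $\hat{\boldsymbol\beta}$ is separable because $\pi_s(s)=1$ for $s\in S$. Let $\psi_i=\varphi_i-\sum_s\pi_i(s)\varphi_s$, and let $\mathbf e_i$ be the $i$-th unit vector. Then

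$$\mathbb E\,\psi_i^2=\Big\langle\mathbf E_i-\sum_s\pi_i(s)\mathbf E_s,\ \mathbf e_i-\pi_i\Big\rangle\le\sqrt2\,\xi .$$

Set $\tilde\theta_s=\varphi_s\sum_j\hat p_j\pi_j(s)\ge0$, so that $(\hat{\boldsymbol\beta}\tilde{\boldsymbol\theta})_i=\hat p_i\sum_s\pi_i(s)\varphi_s$. Using $\mathbb E\varphi_s=1$, we get

$$\mathbb E\|\boldsymbol\beta\boldsymbol\theta-\hat{\boldsymbol\beta}\tilde{\boldsymbol\theta}\|_1\le\sum_ip_i\,\mathbb E|\psi_i|+\|\hat{\mathbf p}-\mathbf p\|_1\le2^{1/4}\sqrt\xi+\|\hat{\mathbf p}-\mathbf p\|_1 .$$

Normalizing $\tilde{\boldsymbol\theta}$ to a probability vector at most doubles the error. The same holds if $\tilde{\boldsymbol\theta}=0$ and we replace it by any probability vector. □

## D Proof of Theorem 4

We use the following form of the PCP theorem (Dinur, 2007; see Manurangsi, 2026, Theorem 6). There are constants $\kappa>0$ and $d$, and a polynomial-time map from 3SAT formulas with $m_0$ clauses to 3SAT formulas with $m\le m_0\,\mathrm{polylog}\,m_0$ clauses, with these properties. Each variable of the output occurs in at most $d$ clauses. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates at least $\kappa m$ output clauses.

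We work with the output formula, which has at most $3m$ variables, and let $m\to\infty$. In this section put

$$\delta=\zeta/4,\quad k=\lceil m^{8/\delta}\rceil,\quad q=\lceil\ln^2m\rceil,\quad r=\binom kq,\quad R=\big\lceil(7r)^{\alpha/(2-\alpha)}\big\rceil,\quad b=r^\delta .$$

Then $k^{q/2}\le r\le k^q$ and $r\le R=m^{O(q)}$. We build a graph, then a system of colored sets, and finally a point set.

### D.1 The graph

Choose $k$ independent *blocks* of clauses. Each block includes each clause independently with probability $\rho=\ln m/\sqrt m$. A *vertex* is a block together with an assignment to its variables that satisfies its clauses. Two vertices are adjacent if they belong to different blocks and agree on all shared variables. A satisfying assignment gives a $k$-clique.

With probability $1-o(1)$, the following hold.

- **(a)** Every block has at most $2\rho m$ clauses.
- **(b)** Any two blocks share at most $36d\rho^2m$ variables.
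- **(c)** In the unsatisfiable case, each assignment violates at least $\kappa\rho m/2$ clauses in all but at most $m$ of the blocks.

Property (a) is a Chernoff bound, and the reduction aborts if it fails. For (b), at most $6d\rho m$ clauses share a variable with a block that satisfies (a). A second block contains more than $12d\rho^2m$ of them with probability at most $e^{-2d\ln^2m}=o(k^{-2})$. For (c), a Chernoff bound and a union bound give failure probability at most $2^{3m}k^m(e^{-\kappa\rho m/8})^m=o(1)$.

**Lemma 5.** *There is a constant $c_0>0$ such that the following holds in the unsatisfiable case, given (b) and (c). If $U$ is a nonempty vertex set with at most $|U|/m^2$ vertices in each block, then some vertex of $U$ has at most $(1-c_0)|U|$ neighbors in $U$.*

*Proof.* Let $t=|U|$. Give each variable $x$ its majority value among the vertices of $U$ that assign it, choosing arbitrarily in case of a tie. Let $n_x$ be the number of vertices of $U$ that give $x$ the other value.

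By (c), at least $t(1-1/m)\ge t/2$ vertices of $U$ lie in blocks where the majority assignment violates at least $\kappa\rho m/2$ clauses. Each such vertex differs from the majority on at least $\kappa\rho m/(2d)$ variables. So $\sum_xn_x\ge t\kappa\rho m/(4d)$.

Count the triples consisting of an ordered pair of vertices of $U$ and a variable on which they disagree. By Cauchy–Schwarz, their number is at least

$$\sum_xn_x^2\ge\frac{t^2\kappa^2\rho^2m}{48d^2}.$$

Pairs within one block contribute at most $(t^2/m^2)\cdot3m$, which is less than half of this. By (b), any other pair contributes at most $36d\rho^2m$. So at least $c_0t^2$ ordered pairs are nonadjacent, with $c_0=\kappa^2/(3456d^3)$. Averaging over the first vertex proves the lemma. □

### D.2 Colored sets

Let $h=\lfloor\delta q/3\rfloor$. An *element* is a clique with at most $h$ vertices, and $\Omega$ is the set of all elements. The *elements of* a $q$-clique are the elements contained in it. Its *color* is its set of $q$ blocks, so there are $r$ colors. By (a), both $|\Omega|$ and the number of $q$-cliques are $\exp(O(\sqrt m\ln^3m))$.

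In the satisfiable case, the $k$-clique contains one $q$-clique of each color. Together these have at most $(k+1)^h\le b$ elements.

**Lemma 6.** *In the unsatisfiable case, let $\mathcal H$ be a nonempty family of at most $R$ $q$-cliques. Some element is contained in at least one member of $\mathcal H$, and the members containing it have at most $b$ colors.*

*Proof.* For a clique $J$, let $\mathcal H_J$ be the members that contain $J$. Let $V_J$ be the set of their vertices outside $J$. We start from $J=\varnothing$ and only add vertices of $V_J$, so $\mathcal H_J$ stays nonempty. Put $\lambda=R^{6/(\delta q)}=m^{O(1)}$.

While $|V_J|>\lambda q$, some vertex of $V_J$ lies in fewer than $|\mathcal H_J|/\lambda$ members of $\mathcal H_J$. Add it to $J$. This happens at most $\log_\lambda R=\delta q/6$ times.

Now $|V_J|\le\lambda q$. From here on we also *freeze* blocks, and $U$ denotes the part of $V_J$ in unfrozen blocks. While $U\ne\varnothing$, do the following.

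- If a block holds more than $|U|/m^2$ vertices of $U$, freeze it. This multiplies $|U|$ by at most $1-m^{-2}$.
- Otherwise add to $J$ the vertex given by Lemma 5. Only its neighbors can remain in $V_J$, so this multiplies $|U|$ by at most $1-c_0$.

This process freezes $O(m^2\log m)$ blocks and adds $O(\log m)=o(q)$ vertices. Thus $|J|\le h$, and $J$ is an element. At the end, every member of $\mathcal H_J$ consists of $J$ and vertices in frozen blocks. The number of colors is therefore at most $m^{3q}\le k^{3\delta q/8}\le b$. □

Apply Lemma 6 repeatedly. Each time, assign the element found to all remaining members that contain it, and remove those members. This gives the following.

> **(∗)** In the unsatisfiable case, any family of at most $R$ $q$-cliques admits an assignment of one of its own elements to each member, such that each element is assigned to members of at most $b$ colors.

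Next we reduce the number of elements. Give each element $m$ independent uniform *hash values* in $[2R]$. The probability that some $t\le R$ elements have fewer than $t$ hash values in total is at most

$$\sum_{t\ge1}\big(|\Omega|\cdot2R\cdot2^{-m}\big)^t=o(1).$$

Outside this event, Hall's theorem matches any set of at most $R$ elements to distinct hash values of their own. For a $q$-clique $Q$, let $X(Q)\subseteq[2R]$ be the set of all hash values of its elements.

### D.3 The point set

Number the colors $1,\dots,r$ and add a dummy color $0$. Take orthonormal vectors $\mathbf e_*$, $\mathbf e_{v,x}$ and $\mathbf f_l$, for $0\le v\le r$, $x\in[2R]$ and $l\in[R]$.

The *far points* are the vectors

$$\mathbf e_{v,x}\qquad\text{and}\qquad\mathbf g_x=\mathbf e_*-R\sum_{v=0}^r\mathbf e_{v,x},$$

each multiplied by $D=24R^5$. There are $2R(r+2)$ of them.

The *near points* come in $R$ copies. Copy $l$ consists of the points $\mathbf f_l+\mathbf z$, where $\mathbf z$ is one of the following:

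- $\mathbf z_Q=R\sum_{x\in X(Q)}\mathbf e_{v,x}$, for a $q$-clique $Q$ of color $v$;
- a *dummy* $R\,\mathbf e_{0,x}$, for $x\in[2R]$.

Set $K=7rR$. The choice of $R$ gives

$$K^\alpha\le R^2\qquad\text{and}\qquad K^{1-\alpha/2}\le14r.\tag{4}$$

The instance is built in time $\exp(O(\sqrt m\ln^3m))$.

**Satisfiable case.** Select all far points. In each copy, also select the $r$ points of the $q$-cliques inside the $k$-clique. This uses $2R(r+2)+rR\le K$ points.

Let $X$ be the union of the sets $X(Q)$ of these cliques, so that $|X|\le mb$. Let $\bar{\mathbf z}$ be the average of their vectors $\mathbf z_Q$. There is one clique of each color, so $\bar{\mathbf z}\le(R/r)\sum_{x\in X}\sum_v\mathbf e_{v,x}$ coordinatewise. For any near point $\mathbf f_l+\mathbf z$, we have

$$\mathbf z-\bar{\mathbf z}+\frac{|X|}r\mathbf e_*=\frac1r\sum_{x\in X}\mathbf g_x+\Big[\mathbf z+\frac Rr\sum_{x\in X}\sum_v\mathbf e_{v,x}-\bar{\mathbf z}\Big].$$

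The bracket is a nonnegative combination of the $\mathbf e_{v,x}$. The coefficients on the right sum to at most $2R+2R^2+4R^2\le8R^2$. So the right side is a nonnegative combination of far points with total weight $w\le8R^2/D$.

Adding $(1-w)(\mathbf f_l+\bar{\mathbf z})$ gives a point in the hull of the selected points. Its distance from $\mathbf f_l+\mathbf z$ is at most $|X|/r+w\|\mathbf f_l+\bar{\mathbf z}\|_2$, and $\|\mathbf f_l+\bar{\mathbf z}\|_2\le3R^2$. Since $m\le b$,

$$\mathrm{OPT}_K\le\frac{mb+1}r\le\frac{2b^2}r.\tag{5}$$

**Unsatisfiable case.** Let $|S|\le R^2$. Some copy $l$ contains at most $R$ selected points. Apply (∗) to the cliques selected in this copy, and match the assigned elements to distinct hash values.

For each of these cliques, *mark* the pair $(v,x)$, where $v$ is its color and $x$ is the hash value matched to its element. Also mark $(0,x)$ for each dummy selected in copy $l$. At most $R$ pairs are marked, and each $x$ occurs in at most $b+1$ of them. Define

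$$\mathbf d=\mathbf e_*-\mathbf f_l+\frac1{R(b+1)}\sum_{(v,x)\text{ marked}}\mathbf e_{v,x},\qquad\|\mathbf d\|_2\le\sqrt3 .$$

The inner product with $\mathbf d$ is nonnegative on all far points and on all other copies. It is at least $-1+1/(b+1)$ on the selected points of copy $l$. Copy $l$ has $2R$ dummies, so one of them is not selected, and its inner product is $-1$. Therefore

$$\mathrm{err}(S)\ge\frac1{\sqrt3\,(b+1)}\ge\frac1{4b}.\tag{6}$$

**Conclusion.** Run the assumed algorithm on this instance. In the satisfiable case, (4), (5) and $K\ge r$ show that, with probability at least $2/3-o(1)$, it returns at most $R^2$ points with error at most

$$14\,r^{1-4\delta}\cdot2r^{2\delta-1}=28\,r^{-2\delta}.$$

In the unsatisfiable case, with probability $1-o(1)$, every set of at most $R^2$ points has error at least $r^{-\delta}/4$, by (6). The ratio of these two bounds tends to infinity. The error of the returned set can be computed in polynomial time by convex quadratic programming. This decides the original formula with bounded error in time $\exp(\sqrt{m_0}\,\mathrm{polylog}\,m_0)$. □
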